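# Finding the Maximum Likelihood Winner on a Social Network Is PP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

When an election is held to identify the better of two alternatives, it is natural to select the one under which the votes are more probable. In Conitzer's independent conversations model, each edge of a social network favors the better alternative with probability $p\in(1/2,1)$, and voters follow the majority of their edges. Conitzer proved that computing the probability of the votes is #P-hard. Running the election, however, requires only a comparison of two such probabilities, and on his instances the comparison is easy.

We prove that the comparison itself is PP-complete under many-one reductions, for every rational $p\in(1/2,1)$. This holds even on connected, planar, 3-regular networks with an evenly split vote. The reduction does not depend on $p$, and gives hardness for every real $p$ in this range. Without planarity, on connected $d$-regular networks for any fixed odd $d\ge3$, we also show that detecting a tie is $\mathrm{C_=P}$-complete for rational $p$, and that neither problem can be solved in time $2^{o(n)}$ for $n$ voters unless the exponential time hypothesis fails.

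## Introduction

The maximum likelihood approach treats an election as a problem of inference. One alternative is assumed to be correct, a noise model describes how votes arise from it, and the winner is the alternative that best explains the votes. If two alternatives are judged by independent and equally reliable voters, this is just the majority rule. If the voters talk to each other first, the best explanation can depend on who talked to whom.

Conitzer (2013) introduced a simple model of such discussions and showed that evaluating its likelihood function is #P-hard. It is tempting to conclude that the resulting voting rule is intractable, but this does not follow. The organizer of the election needs to know only which likelihood is larger. In Conitzer's reduction, both likelihoods are known multiples of the same number of perfect matchings, so the hard quantity cancels from their ratio.

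In this paper, we show that finding the winner is as hard as counting. This remains true when every voter has exactly three neighbors and the network is planar. In our instances, the winner is the same for all values of the noise parameter, so the difficulty does not come from a special choice of that parameter. The results concern the exact rule, and we claim no hardness of approximation.

## Background

We first recall the model and the complexity classes that we need. We then discuss the closest earlier results.

### The Independent Conversations Model

**Definition 1** (Conitzer 2013). *A network is a simple graph $(V,E)$ whose vertices, the voters, all have odd degree. Given the correct alternative $c\in\{-1,1\}$, each edge $e$ independently receives a value $A_e$, equal to $c$ with probability $p\in(1/2,1)$ and to $-c$ otherwise. The vote $A_v$ is the majority value on the edges at $v$. Only the vote profile $A_V$ is observed.*

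An edge profile is *consistent* if it produces $A_V$. Throughout, let
$$t=\sqrt{p/(1-p)},\qquad s=t+1/t,\qquad r=t-1/t,$$
so that $t>1$, $s>2$ and $r>0$. Then
$$P(A_V|c)=(p(1-p))^{|E|/2}Z(t^c),\qquad\text{where}\quad Z(t)=\sum_{A_E\text{ consistent}}t^{\sum_eA_e}.\tag{1}$$

**Definition 2.** *Given a network and a vote profile, $\mathrm{Winner}_p$ asks whether $P(A_V|1)>P(A_V|-1)$, and $\mathrm{Tie}_p$ asks whether $P(A_V|1)=P(A_V|-1)$.*

### Counting and Comparing

A problem is in PP if it asks whether one #P function exceeds another, and in $\mathrm{C_=P}$ if it asks whether two such functions are equal (see Fenner, Fortnow, and Kurtz 1994). An oracle for PP suffices to compute every #P function in polynomial time. If $p=a/b$ is rational, then $b^{|E|}P(A_V|c)$ is a #P function. Hence $\mathrm{Winner}_p\in\mathrm{PP}$ and $\mathrm{Tie}_p\in\mathrm{C_=P}$.

Let $C$ be a Boolean circuit with at least one input, built from binary AND gates and NOT gates. Its size $|C|$ counts inputs and gates. Let $N_b$ be the number of assignments with output $b$, and let $\operatorname{gap}(C)=N_1-N_0$. Under polynomial-time many-one reductions, deciding whether the gap is positive is PP-complete, and deciding whether it is zero is $\mathrm{C_=P}$-complete.

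For the first problem, we may assume that the gap is nonzero. To see this, let $C'(x,b,b')$ equal $C(x)$ if $b=0$, and $b'\wedge[x\ne0]$ if $b=1$. Then $\operatorname{gap}(C')=2\operatorname{gap}(C)-2$. Because $\operatorname{gap}(C)$ is even, this is never zero, and it is positive exactly when $\operatorname{gap}(C)$ is.

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001).

### Review: Earlier Hardness Results

Besides proving #P-hardness, Conitzer (2013) gave a polynomial-time algorithm for estimating the alternative *jointly* with the edge profile. That is a different rule, and it may select a different alternative. Later work on recovering the truth from networked voters has considered other noise models (Procaccia, Shah, and Sodomka 2015; Doucette et al. 2019). We know of no earlier hardness result for either problem in Definition 2.

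The closest results concern matchings. Jerrum (1987) proved that counting all matchings of a planar graph is #P-complete. Curticapean (2016) expressed a signed count of perfect matchings as a difference of two unsigned counts. He deduced that testing whether two general graphs have equally many perfect matchings is $\mathrm{C_=P}$-complete, with a tight lower bound under ETH. Chan and Pak (2024) showed that equality testing for numbers of matchings in planar bipartite graphs is outside the polynomial hierarchy, unless the hierarchy collapses.

These results do not directly apply here. We must compare the values of a single function $Z$ at two reciprocal points, using a single network that works for all $t$. We do borrow techniques from this literature, and we credit them where they are used.

## From Circuits to Elections

Both of our reductions pass through weighted matchings. The auxiliary graphs below may have parallel edges, but no loops. For such a graph $H$ with vertex weights $w_h$, let
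$$\mu(H)=\sum_{\text{matchings }M}\ \prod_{h\text{ not covered by }M}w_h.$$
We first show that elections can express $\mu$ for certain positive weights. We then show that $\mu$ can express the gap of a circuit if zero and negative weights are allowed. The main work, in the next section, is to connect these two facts.

### Elections with Three Neighbors per Voter

Say that $v$ *loses* an incident edge $e$ if $A_e\ne A_v$. An edge between voters who disagree is lost by exactly one of them. An edge between voters who agree is lost by both or by neither. In a 3-regular network, consistency means that nobody loses more than one edge. Summing over the edges at each voter then gives
$$\sum_eA_e=\frac12\sum_vA_v+\sum_{v\text{ loses no edge}}A_v.\tag{2}$$

**Example 1.** *A* plug *of sign $x$ consists of a cycle $g_1g_2g_3g_4$, a voter $g_5$ adjacent to $g_2,g_3,g_4$, and one external edge at $g_1$. Voters $g_1,g_3$ vote for $x$, and the others vote for $-x$. The plug is planar and its votes sum to $-x$. Five of its edges join voters who disagree: the cycle edges and $g_3g_5$. Each of the five voters must therefore lose exactly one of these edges and no other edge. This can happen in exactly two ways, because $g_5$ must lose $g_3g_5$ and the cycle can be oriented in either direction.*

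**Definition 3.** *A* blueprint *is a nonempty graph $H$ with an even number of edges and a pair of integers $(a_h,b_h)$ at each vertex, such that*
$$|a_h-b_h|\le1,\qquad\min(a_h,b_h)>\deg(h),\qquad\sum_ha_h=\sum_hb_h.$$
*We write $\mu_t(H)$ for $\mu(H)$ under the weights $w_h=a_ht+b_h/t$.*

**Lemma 1.** *Given a blueprint $H$ with $N=\sum_h(a_h+b_h)$, we can construct, in time polynomial in $N$, a connected 3-regular network with $O(N)$ voters and an evenly split vote, such that $Z(t)$ is a positive constant times $\mu_t(H)$. If $H$ is planar, so is the network.*

*Proof.* Replace each vertex $h$ by a path of voters with alternating votes, $a_h$ for $1$ and $b_h$ for $-1$. Divide the first $2\deg(h)$ voters into consecutive pairs, and assign one pair to each edge at $h$. If $H$ is planar, follow the cyclic order of an embedding.

Mark half the edges of $H$ with $1$ and half with $-1$. For an edge marked $x$, join the two voters who vote for $x$ in its two pairs, and call the new edge a *link*. Raise all degrees to three by attaching plugs, using plugs of sign $x$ at voters who vote for $x$. These steps preserve planarity.

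The number of plugs of sign $1$ is
$$3\sum_ha_h-\sum_h(a_h+b_h-1)-|E(H)|.$$
Since $\sum_ha_h=\sum_hb_h$, there are equally many plugs of sign $-1$. Thus the vote is evenly split.

Every component contains a plug of sign $1$. Choose one in each component and delete its edge $g_2g_5$, which is not a bridge. Arrange the components cyclically and join each chosen $g_2$ to the next chosen $g_5$. The result is simple, connected and 3-regular. Planarity is preserved, because each deleted edge can be taken to lie on the outer face of its component. The new edges join voters who agree, and by Example 1 nobody loses them.

We now count consistent profiles. Each plug contributes a factor of two, and nobody loses its external edge. A path has one edge fewer than it has voters, so exactly one of its voters, its *root*, loses no path edge. The root determines the profile on the path: each edge is lost by its endpoint farther from the root. A link can be lost only if both its endpoints are roots, so the lost links form a matching of $H$.

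Conversely, fix a matching of $H$. The root of each covered path is determined, and the root of each uncovered path is arbitrary. The latter roots are exactly the voters who lose nothing. By (2), each uncovered $h$ contributes $a_ht+b_h/t$. □

### Encoding a Circuit by Matchings

The next lemma uses vertex-weighted gadgets in the manner of Jerrum (1987).

**Lemma 2.** *Given a circuit $C$, we can construct in polynomial time a graph $F$ of maximum degree three with $O(|C|)$ vertices, a distinguished vertex $o$, and weights in $\{-\frac12,0,1,64\}$ on the other vertices, such that, for some integer $k\ge0$ and every weight $w_o$,*
$$\mu(F)=16^k(w_oN_0+N_1).$$
*If polynomial rather than linear size is allowed, $F$ can be made planar.*

*Proof.* Give an edge the value $1$ if it is in the matching and $0$ otherwise. A vertex contributes its weight if all its edges are $0$, contributes $1$ if exactly one is $1$, and contributes $0$ otherwise. Thus a leaf of weight $1$ supplies a free input or discards an unused value, and a degree-two vertex of weight $0$ is a NOT gate.

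To copy a value, start with a triangle whose vertices have weight $1$, each with one external edge. When $0,1,2,3$ specified external edges have value $1$, the triangle contributes $4,2,1,1$, respectively. Subdivide each external edge by a vertex of weight $-\frac12$. The four contributions become
$$-\tfrac48+\tfrac64-\tfrac32+1=\tfrac12,\qquad 1-2+1=0,\qquad -2+2=0,\qquad 4.$$
Join two such gadgets along an external edge, and end one of the four remaining external edges in a leaf of weight $64$. The result contributes $16$ if its three external edges agree, and $0$ otherwise.

To enforce $z=x\wedge y$, take two degree-three vertices of weight $0$, with edges carrying $(\neg x,z,u)$ and $(\neg y,z,u')$. Let the edges $u,u'$ meet at a degree-two vertex of weight $1$, which forbids $u=u'=1$. Let the two edges carrying $z$ meet at a copy gadget, whose third edge is the output. For each $(x,y)$ there is exactly one solution, and it has $z=x\wedge y$.

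Assemble the circuit from these gadgets, and end its output in the leaf $o$. The formula follows, with $k$ the number of copy gadgets. Every gadget is planar, with at most three external edges, all on its outer face. For the planar version, first replace each crossing in the circuit by a planar crossover circuit of constant size (McColl 1981). □

For a graph $G$ with edge signs $\sigma_e\in\{-1,1\}$, let $\operatorname{pm}(G)$ be the sum of $\prod_{e\in M}\sigma_e$ over its perfect matchings $M$. The following is essentially known (Curticapean 2016). We include a proof, using a parity gadget as he does.

**Lemma 3.** *Given $C$, we can construct in polynomial time a signed graph $G$, with $O(|C|)$ vertices and edges and an even number $n\ge2$ of vertices, such that $\operatorname{pm}(G)$ is a positive multiple of $\operatorname{gap}(C)$.*

*Proof.* Take $F$ from Lemma 2 with $w_o=-1$, and call its vertices $v_1,\dots,v_m$. Add new vertices forming triangles $u_{i-1}z_iu_i$, for $1\le i\le m$. Add the edges $v_iz_i$ with edge weights $w_{v_i}$, and give all other edges weight $1$. If the total number of vertices is odd, delete $u_0$.

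Every matching of $F$ extends, using only new edges, to exactly one perfect matching. First, each uncovered $v_i$ must be matched to $z_i$. Then consider $i=1,\dots,m$ in order. If both $u_{i-1}$ and $z_i$ are still available, they must be matched together. If exactly one is, it must be matched to $u_i$. Only $u_m$ could be left over, and parity excludes this.

The weighted sum of perfect matchings is therefore $\mu(F)=16^k\operatorname{gap}(C)$. Replace each edge of weight $\omega$ by $2|\omega|$ parallel edges with the sign of $\omega$. This multiplies the sum by $2^{n/2}$. □

## Computational Hardness

### Winners and Ties on Regular Networks

Our first reduction makes all the unwanted terms cancel exactly between the two likelihoods.

**Theorem 1.** *Fix an odd $d\ge3$. Given a circuit $C$, we can construct in polynomial time a connected $d$-regular network with $O(|C|)$ voters and an evenly split vote, such that for every $p\in(1/2,1)$ both likelihoods are positive and*
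$$\operatorname{sign}\big(P(A_V|1)-P(A_V|-1)\big)=\operatorname{sign}\operatorname{gap}(C).$$
*Consequently, on such instances, $\mathrm{Winner}_p$ is PP-hard and $\mathrm{Tie}_p$ is $\mathrm{C_=P}$-hard, and both are complete for rational $p$. Under ETH, neither can be solved in time $2^{o(|V|)}$.*

The proof uses a version of the four-vertex parity gadget of Cai, Fürer, and Immerman (1992). Such gadgets have been used to distinguish perfect matching counts by Dawar and Wilsenach (2020), and to prove #P-hardness by Curticapean (2024).

*Proof.* We begin with $d=3$. Take $G$ from Lemma 3, with vertices $1,\dots,n$. The blueprint $H$ has vertices $(i,x,y)$, for $1\le i\le n$ and $x,y\in\{-1,1\}$, and two kinds of edges:

- For each $i<n$, join $(i,x,y)$ to $(i+1,x',y')$ whenever $y=x'$.
- For each edge $e=ij$ of $G$, join $(i,x,y)$ to $(j,x',y')$ whenever $xyx'y'=\sigma_e$.

Let $k_i=2\deg_G(i)+6$. Label $(1,x,y)$ with $(k_1+1,k_1)$ if $x=1$, and with $(k_1,k_1+1)$ if $x=-1$. Label $(n,x,y)$ with $(k_n+y,k_n+y)$, and every other $(i,x,y)$ with $(k_i,k_i)$. The edges come in groups of eight, and $(i,x,y)$ has degree at most $k_i-2$. Hence $H$ is a blueprint, and its labels sum to $O(|C|)$. By Lemma 1 and (1), it suffices to find the sign of $\mu_t(H)-\mu_{1/t}(H)$.

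We use the algebraic form of Wick's formula for Gaussian moments. Introduce a variable $\xi_h$ for each vertex of $H$. Let $\langle\xi_h,\xi_{h'}\rangle$ be the number of edges between $h$ and $h'$, and extend this bilinearly to linear forms. Define a linear functional $\mathcal E$ on polynomials by $\mathcal E[1]=1$ and, for linear forms $\ell_1,\dots,\ell_k$,
$$\mathcal E[\ell_1\cdots\ell_k]=\sum_{\text{pairings of }\{1,\dots,k\}}\ \prod_{\text{pairs }\{a,b\}}\langle\ell_a,\ell_b\rangle.$$
This is well defined because the right side is symmetric and multilinear. Expanding the product shows that $\mu_t(H)=\mathcal E[\prod_h(w_h+\xi_h)]$.

Change variables by writing
$$\xi_{(i,x,y)}=\alpha_i+x\beta_i+y\gamma_i+xy\,\delta_i.$$
Thus $\alpha_i,\beta_i,\gamma_i,\delta_i$ are the averages over $(x,y)$ of $\xi_{(i,x,y)}$ multiplied by $1,x,y,xy$, respectively. The two kinds of edges have indicators $(1+yx')/2$ and $(1+\sigma_exyx'y')/2$. Averaging shows that, up to symmetry, the only products of the new variables that can be nonzero are
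$$\langle\alpha_i,\alpha_j\rangle\ge0,\qquad\langle\gamma_i,\beta_{i+1}\rangle=\frac12,\qquad\langle\delta_i,\delta_j\rangle=\frac12\sum_{e=ij}\sigma_e.\tag{3}$$
In particular, $\beta_1$ and $\gamma_n$ pair to zero with everything, so we may drop them.

The weight of $(1,x,y)$ is $(k_1+\frac12)s+xr/2$, and that of $(n,x,y)$ is $k_ns+ys$. We therefore reuse the two dropped symbols for the constants $\beta_1=r/2$ and $\gamma_n=s$. Set $W_1=(k_1+\frac12)s+\alpha_1$, and $W_i=k_is+\alpha_i$ for $i>1$. The four vertices with first coordinate $i$ now contribute
$$\prod_{x,y}(W_i+x\beta_i+y\gamma_i+xy\delta_i)=X_i+Y_i,$$
where
$$X_i=(W_i^2+\beta_i^2-\gamma_i^2-\delta_i^2)^2-4W_i^2\beta_i^2-4\gamma_i^2\delta_i^2,\qquad Y_i=8W_i\beta_i\gamma_i\delta_i.$$

By (3), $\mathcal E$ vanishes on a monomial unless $\gamma_i$ and $\beta_{i+1}$ have equal degree for every $i<n$. Now $X_i$ is even in each of $\beta_i$ and $\gamma_i$, while $Y_i$ is odd in each. So all mixed products vanish, and
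$$\mu_t(H)=\mathcal E\Big[\prod_iX_i\Big]+\mathcal E\Big[\prod_iY_i\Big].$$
Replacing $t$ by $1/t$ fixes $s$ and negates $r$. It therefore fixes the first term and negates the second.

In the second term, each $\gamma_i$ with $i<n$ must pair with $\beta_{i+1}$, giving $2^{-(n-1)}$. The $\delta_i$ pair among themselves, giving $2^{-n/2}\operatorname{pm}(G)$. Hence
$$\mu_t(H)-\mu_{1/t}(H)=2^{3n/2+1}\,rs\;\mathcal E\Big[\prod_iW_i\Big]\operatorname{pm}(G).$$
The $W_i$ have positive constant terms and $\langle\alpha_i,\alpha_j\rangle\ge0$, so $\mathcal E[\prod_iW_i]>0$. This settles $d=3$.

Next let $d=2k+1$ with $k\ge2$. Divide the voters of the 3-regular network into pairs. For each pair, add a copy of $K_{2k,2k}$ whose two sides vote for $1$ and $-1$. Join each member of the pair to $k-1$ voters on each side, using distinct voters for all these edges. On each side, join the two remaining voters to each other. The network is now $d$-regular, and it is still connected and evenly split.

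The $4k$ voters in a copy may lose at most $k$ edges each, and together they must lose its $4k^2$ bipartite edges. So each loses exactly $k$ of these and no other edge. This is possible, by giving the value $1$ to a $k$-regular spanning subgraph. In every such profile, the values of the new edges sum to zero, and each old voter loses exactly $k-1$ new edges. The constraints on the old edges are thus unchanged, and $Z$ is multiplied by a positive constant.

The hardness and completeness claims follow. For the claim about ETH, let $\psi$ be a 3-CNF formula with $m$ clauses and let $b$ be a new input. The circuit $b\vee\psi$ has size $O(m)$, and its gap is twice the number of satisfying assignments of $\psi$. □

For fixed $d$ and rational $p$, enumerating the edge profiles takes time $2^{O(|V|)}$. The lower bound is therefore tight up to the constant in the exponent.

### Winners on Planar Networks

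The preceding construction relies on crossing edges. To remove them, we use a different reduction.

**Theorem 2.** *Given a circuit $C$ with nonzero gap, we can construct in polynomial time a connected, planar, 3-regular network with an evenly split vote, such that for every $p\in(1/2,1)$ both likelihoods are positive and*
$$\operatorname{sign}\big(P(A_V|1)-P(A_V|-1)\big)=\operatorname{sign}\operatorname{gap}(C).$$
*Consequently, on such instances, $\mathrm{Winner}_p$ is PP-hard for every $p\in(1/2,1)$, and PP-complete if $p$ is rational.*

Polynomial interpolation, a standard tool in #P-hardness proofs (Valiant 1979), recovers a hard quantity as a linear combination of many counts. Ordinarily, each count takes a separate oracle call. We will arrange for the entire linear combination to appear, up to a controlled error, in the log-likelihood ratio of one election. This requires three lemmas.

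Let $S=8s$. Let $\varphi>1$ satisfy $\varphi-1/\varphi=S$, and put $\rho=1/\varphi$. Then $\varphi>S>16$. A *template* is a planar graph $K$ of maximum degree at most three, with a positive integer $k_v$ at each vertex. Write $M(K)$ for $\mu(K)$ under the weights $k_vS+2\rho$. Note that $M(K)\ge1$.

**Lemma 4.** *Given $C$ with nonzero gap, we can compute in polynomial time an integer $Q\ge0$ and tuples $(\varepsilon_j,\lambda_j,\nu_j,K_j)$, for $1\le j\le m$. Here $\varepsilon_j=\pm1$, the $\lambda_j$ and $\nu_j$ are nonnegative integers, the $K_j$ are templates with equally many vertices, and all integers are written in unary. For every $p\in(1/2,1)$, the numbers*
$$T_j=2^{\lambda_j}\rho^{2\nu_j}/M(K_j)^2$$
*satisfy $|\sum_j\varepsilon_jT_j|\ge\rho^Q\sum_jT_j$, and $\sum_j\varepsilon_jT_j$ has the sign of $\operatorname{gap}(C)$.*

*Proof.* Take the planar graph $F$ from Lemma 2, and let $D=2|V(F)|$. Its vertices fall into five classes: the vertex $o$, and those of weights $-\frac12,0,1,64$. Let $g(x_1,\dots,x_5)$ be $\mu(F)^2$ when class $i$ is given weight $x_i$. This polynomial has degree at most $D$. The number
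$$N=4g(0,-\tfrac12,0,1,64)-g(1,-\tfrac12,0,1,64)=16^{2k}(3N_1+N_0)\operatorname{gap}(C)$$
is a nonzero integer with the sign of the gap.

For $\mathbf k\in\{1,\dots,D+1\}^5$, let $F_{\mathbf k}$ be the template that assigns $k_i$ to class $i$. Lagrange interpolation gives
$$g(x)=\sum_{\mathbf k}M(F_{\mathbf k})^2\prod_{i=1}^5\ \prod_{\substack{1\le l\le D+1\\l\ne k_i}}\frac{x_i-lS-2\rho}{(k_i-l)S}.$$
Since $S=1/\rho-\rho$, each fraction equals
$$\frac{2x_i\rho-2l(1-\rho^2)-4\rho^2}{2(1-\rho^2)(k_i-l)}.$$
At the two points that define $N$, every $2x_i$ is an integer. Also, $\prod_{l\ne k_i}(k_i-l)$ divides $D!$. With $\Lambda=(2^DD!(1-\rho^2)^D)^5$, we obtain
$$\Lambda N=\sum_{\mathbf k}c_{\mathbf k}(\rho)M(F_{\mathbf k})^2,\tag{4}$$
where the $c_{\mathbf k}$ are integer polynomials computable in polynomial time.

Equation (4) is an identity of Laurent polynomials in $\rho$. Negating $\rho$ negates all vertex weights, which multiplies $M(F_{\mathbf k})$ by $(-1)^{|V(F)|}$. Thus $M(F_{\mathbf k})^2$ is even in $\rho$, as is $\Lambda$. We may therefore delete all odd powers from the $c_{\mathbf k}$. Expanding the remaining coefficients in binary writes the right side of (4) as a sum of polynomially many terms $\varepsilon2^\lambda\rho^{2\nu}M(F_{\mathbf k})^2$.

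For each term, output $(\varepsilon,\lambda,\nu,K)$, where $K$ is the disjoint union of all $F_{\mathbf k'}$ with $\mathbf k'\ne\mathbf k$. With $B=\prod_{\mathbf k}M(F_{\mathbf k})$, equation (4) becomes
$$B^2\sum_j\varepsilon_jT_j=\Lambda N.$$
Since $\rho<1/16$, we have $\Lambda\ge1$. So the right side has the required sign and absolute value at least $1$.

Finally, $F$ has $D/2$ vertices and at most $D$ edges, and each weight in $F_{\mathbf k}$ lies between $1$ and $(D+2)\varphi\le\varphi^{D+1}$. Hence $M(F_{\mathbf k})^2\le4^D\varphi^{D(D+1)}\le\varphi^{D^2+2D}$. It follows that $B^2\sum_jT_j\le\varphi^Q$ for $Q=m+\max_j\lambda_j+D^2+2D$. □

A *cable* of length $\ell$ is a path of $\ell$ vertices of weight $S$. Attaching one of its ends to a vertex means joining them by an edge. Let $\kappa=1/(1+\rho^2)$.

**Lemma 5.** *Let $H$ be obtained from a graph $H_0$ with positive weights by adding at most $J$ cables, of lengths $\ell_i\ge L\ge2$, each with zero, one or two ends attached to $H_0$. Let $H_0^*$ be $H_0$ with the weight of each vertex increased by $\rho$ for each end attached to it. Then*
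$$\mu(H)=e^\theta\mu(H_0^*)\prod_i\kappa\varphi^{\ell_i},\qquad|\theta|\le2J\rho^L.$$

*Proof.* The value $U_\ell$ of $\mu$ on an isolated cable satisfies $U_0=1$, $U_1=S$ and $U_\ell=SU_{\ell-1}+U_{\ell-2}$. Therefore
$$U_\ell=\kappa\varphi^\ell\big(1-(-\rho^2)^{\ell+1}\big).$$
Group the matchings of $H$ by the attaching edges they use. A cable of length $\ell$ with $a\le2$ such edges contributes $U_{\ell-a}$. This equals $\kappa\varphi^\ell\rho^a$ times a factor in $[1-\rho^L,1+\rho^L]$, whose logarithm is at most $2\rho^L$ in absolute value. Without these factors, the sum is exactly $\mu(H_0^*)\prod_i\kappa\varphi^{\ell_i}$. All terms are positive, so the bound follows. □

The last lemma is an identity of Heilmann and Lieb (1972).

**Lemma 6.** *For distinct vertices $u,u'$ of $H$,*
$$\mu(H)\mu(H-u-u')-\mu(H-u)\mu(H-u')=\sum_\pi(-1)^{|V(\pi)|}\mu(H-V(\pi))^2,$$
*where $\pi$ ranges over the simple paths from $u$ to $u'$.*

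*Proof.* Call the left side $\Delta_H(u,u')$. Expand $\mu(H)$ and $\mu(H-u')$ according to how $u$ is matched. The terms with $u$ uncovered cancel. Each edge $uu'$ contributes $\mu(H-u-u')^2$, and each other edge $uh$ contributes $-\Delta_{H-u}(h,u')$. The result follows by induction. □

*Proof of Theorem 2.* Apply Lemma 4. Let $n$ be the common number of vertices of the templates, and let $q=\max_j\lambda_j$. Fix a tuple $(\varepsilon,\lambda,\nu,K)$, with value $T$. Order the vertices of $K$ as $v_1,\dots,v_n$, and let $K^{(i)}=K-\{v_1,\dots,v_{i-1}\}$.

*The chain.* We build a graph $H$ for this tuple. Start with disjoint copies of $K^{(1)},\dots,K^{(n)}$, with weights $k_vS$. Add vertices $z_0,\dots,z_q$ of weight $S$, and vertices $u,u'$ whose weights will be chosen later. The *stations* are
$$u,\ z_0,\dots,z_q,\ v_1,\dots,v_n,\ u',$$
where $v_i$ is taken in the copy of $K^{(i)}$.

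Join each two consecutive stations by a cable. For $1\le i\le\lambda$, join $z_{i-1}$ and $z_i$ by a second cable. Then attach further cables, each at one end only, until every $z_i$ has four attached ends and every vertex of every $K^{(i)}$ has two. The cable at $u$ has length $L+\nu$, and all others have length $L$.

The number of cables does not depend on $L$. Let $J$ be its maximum over all tuples, and set $L=Q+24J$. Then, for every $p$,
$$24J\rho^L<\rho^Q\le1.\tag{5}$$

The graph $H$ has maximum degree at most five. It is planar, because it arises from a path with some segments doubled by attaching planar graphs at single vertices. There are exactly $2^\lambda$ simple paths from $u$ to $u'$. Each consists of all the stations and $n+q+2$ cables, and all have the same sign $\eta=(-1)^{|V(\pi)|}$.

Let $f(x,y)$ be $\mu(H)$ when $u,u'$ have weights $x,y>0$. Let $\Omega$ be the product of $\kappa\varphi^\ell$ over all cables, multiplied by $\prod_iM(K^{(i)})$. Lemma 5 gives
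$$f(x,y)\approx\Omega\,(x+\rho)(y+\rho)(S+4\rho)^{q+1},\tag{6}$$
where $\approx$ hides a factor $e^\theta$ with $|\theta|\le2J\rho^L$.

Deleting a path $\pi$ from $u$ to $u'$ turns each $K^{(i)}$ into $K^{(i+1)}$, and every remaining vertex of these copies keeps its two cables. The product of the ratios $M(K^{(i+1)})/M(K^{(i)})$ telescopes to $1/M(K)$. So Lemma 5 also gives
$$\mu(H-V(\pi))\approx\frac{\Omega\,\rho^\nu}{(\kappa\varphi^L)^{n+q+2}M(K)}.\tag{7}$$

*Two copies of the chain.* Let $\tau=\varepsilon\eta$, and put
$$x=S+t^\tau,\qquad x'=S+t^{-\tau},\qquad y=2S,\qquad y'=S.$$
Take one copy of $H$ in which $u,u'$ have weights $x,y$, and another in which they have weights $x',y'$. Every weight now comes from a label $(8k,8k)$ with $k\ge1$, except for one label $(9,8)$ and one label $(8,9)$. The two copies thus form a planar blueprint that does not depend on $p$.

Replacing $t$ by $1/t$ exchanges $x$ and $x'$ and fixes all other weights. The ratio $\mu_t/\mu_{1/t}$ for this blueprint is therefore
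$$R=\frac{f(x,y)f(x',y')}{f(x',y)f(x,y')}.$$
Write $f(x,y)=f_0+f_1x+f_2y+f_3xy$. Direct expansion shows that $\Delta_H(u,u')=f_0f_3-f_1f_2$ and that
$$R-1=\frac{(x-x')(y-y')\,\Delta_H(u,u')}{f(x',y)f(x,y')}.$$
Here $(x-x')(y-y')=\tau rS$. All terms in Lemma 6 have the same sign $\eta$, so we may apply (7) term by term. Together with (6), this gives
$$R-1=\varepsilon\,\Gamma Te^{\theta},\qquad|\theta|\le8J\rho^L,$$
where
$$\Gamma=\frac{rS\,(\kappa\varphi^L)^{-2(n+q+2)}(S+4\rho)^{-2(q+1)}}{(S+t+\rho)(S+1/t+\rho)(S+\rho)(2S+\rho)}.$$
The factor $\Gamma$ is positive and is the same for all tuples.

We have $\Gamma T\le\rho^L$, because $r<S$, $T\le2^q$ and $(\kappa\varphi^L)^2\ge\varphi^L$. By (5), it follows that $|R-1|\le2\rho^L$. For $0<|z|\le\frac12$ we have $|\ln(1+z)/z-1|\le|z|$. Hence $\ln R=(R-1)e^{\theta'}$ with $|\theta'|\le4\rho^L$, and $|\theta+\theta'|\le12J\rho^L<\frac12$. Using $|e^z-1|\le2|z|$ for $|z|\le1$, and (5) again, we obtain
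$$|\ln R-\varepsilon\Gamma T|\le24J\rho^L\,\Gamma T<\rho^Q\,\Gamma T.\tag{8}$$

*The election.* Take the disjoint union of the blueprints for all $m$ tuples. Its labels have polynomial sum, so Lemma 1 produces a network of the required kind in polynomial time. By (1), the likelihood ratio of this network is $\prod_jR_j$. By (8) and Lemma 4,
$$\left|\ln\frac{P(A_V|1)}{P(A_V|-1)}-\Gamma\sum_j\varepsilon_jT_j\right|<\Gamma\rho^Q\sum_jT_j\le\Gamma\left|\sum_j\varepsilon_jT_j\right|.$$
The log-likelihood ratio therefore has the sign of $\sum_j\varepsilon_jT_j$, which is the sign of $\operatorname{gap}(C)$. □

The elections in Theorem 2 have a unique winner, so the hardness does not depend on how ties are broken. Since that winner is the same for all $p$, it also remains the winner if the likelihoods are averaged over any prior on $p\in(1/2,1)$.

### Which Networks Are Easy?

The degree bound in Theorem 2 cannot be lowered, because a network with smaller degrees consists of isolated edges. The theorem also settles the complexity of the rule on every class of graphs that is closed under taking minors.

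**Corollary 1.** *Fix a rational $p\in(1/2,1)$ and a minor-closed class $\mathcal G$ of graphs. On networks in $\mathcal G$, $\mathrm{Winner}_p$ is PP-complete if $\mathcal G$ contains all planar graphs, and is solvable in polynomial time otherwise.*

*Proof.* The first case follows from Theorem 2. A minor-closed class that omits a planar graph has bounded treewidth (Robertson and Seymour 1986), and a tree decomposition of bounded width can then be found in linear time (Bodlaender 1996).

Assign each edge to one bag containing both its endpoints, and process the decomposition from the leaves up. For each bag, tabulate the total probability of the assignments to the processed edges, according to how many of these edges each voter in the bag has lost. When a voter leaves the bag, discard the entries in which she has lost a majority of her edges. The tables have polynomial size, and tables of subtrees are combined by convolution. This computes both likelihoods exactly in polynomial time. □

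## Conclusion

We strengthened the #P-hardness of evaluating a likelihood in the independent conversations model to PP-hardness of choosing the winner. The result holds for every $p\in(1/2,1)$, on connected planar networks in which each voter has three neighbors. Without planarity, an exact reduction of linear size also gives $\mathrm{C_=P}$-hardness of detecting ties and, under ETH, an exponential lower bound.

Neither of the two natural shortcuts decides our elections. The majority rule is tied by construction. Conitzer's joint estimate is tied as well, because for any blueprint $H$, the largest and smallest exponents of $t$ in $\mu_t(H)$ are $|V(H)|$ and $-|V(H)|$. The best single explanation for each alternative is thus equally probable.

On the other hand, for rational $p$, the likelihoods of the networks in Lemma 1 can be approximated by the randomized algorithm of Jerrum and Sinclair (1989) for weighted matchings. The hardness therefore comes from very close elections. Two questions remain open: whether detecting a tie is $\mathrm{C_=P}$-hard on planar networks, and how often very close elections occur when the votes are drawn from the model itself.
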